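\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf Half-Global Deadbeat Parking from a Damped Oscillator:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the deadbeat parking theorem of Krsti\'c, Kim, and Todorovski, with all of its constants. The theorem says that their steering law, with both gains above one, parks a constant-speed Dubins vehicle in finite time and with bounded input whenever the initial line-of-sight angle lies in $(-\pi/2,\pi/2)$. We construct the closed-loop trajectory from a damped harmonic oscillator, so no comparison lemma, eigenvalue computation, or invariance argument is needed. The construction also proves their result for a speed proportional to the power $n/(n+1)$ of the distance, with gains above $1/(n+1)$ and the same initial conditions. For equal gains, it shows that the overshoot constant in the parking theorem is the best possible.
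\end{abstract}

\section{Introduction}

The Dubins vehicle \cite{dubins} moves forward at a fixed speed and is controlled through its turning rate. Parking it means reaching a given point with a given heading. Even when the speed is a second input, Brockett's condition \cite{brockett} rules out smooth time-invariant stabilization in Cartesian coordinates. Many designs therefore use polar coordinates \cite{aicardi}, which are singular at the target.

In guidance, the same task is known as impact angle control, and trajectories are often described explicitly. Closed-form solutions for commands polynomial in the time-to-go are derived in \cite{lee}. In \cite{chen}, the direction of the line of sight is prescribed as a polynomial in the range and then tracked by feedback.

Krsti\'c, Kim, and Todorovski \cite[Thm.~1]{kkt} proved that a backstepping law parks the nonlinear model in finite time from half of all headings, with explicit bounds on the distance, the angles, and the input. Their proof combines a Lyapunov inequality, two comparison lemmas, and the condition number of a matrix. The same lemmas are used for a related forwarding law in \cite{fwd}. Later work employs range-normalized angles for the bicycle model \cite{bicycle} and a distance-dependent clock for pursuit \cite{pursuit}. We know of no other proof of the theorem in \cite{kkt}; we have not seen the extended version announced there.

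The closest precursor of our argument is \cite[Sec.~V]{kkt}. It remarks, as an interpretation of the finished design, that the vehicle is a double integrator in logarithmic distance, with time as an extra state that stays bounded if the double integrator's state does. We use this correspondence in the opposite direction: we start from a linear equation and build the motion of the vehicle out of its solution. The vehicle then faces the target and converges to it by construction. What remains to be proved follows from the dissipation of an oscillator's energy and the triangle inequality. After the proof, we use the same trajectory to (i) establish the deceleration theorem stated without proof in \cite{kkt}, and (ii) show that the overshoot constant is sharp for equal gains.

\section{Generating the Motion from the Polar Angle}

With the target at the origin, the vehicle obeys
\begin{subequations}\label{model}
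\begin{align}
\dot\rho&=-v\cos\gamma,\\
\dot\delta&=\frac v\rho\sin\gamma,\\
\dot\gamma&=\frac v\rho\sin\gamma-\omega .
\end{align}
\end{subequations}
The state consists of the distance $\rho>0$, the polar angle $\delta\in\mathbb R$, and the line-of-sight angle $\gamma\in\mathbb R$. The speed is $v>0$ and the steering input is $\omega$. We write $|\cdot|$ for the Euclidean norm and, following \cite{kkt}, set
\begin{align}
B&=|(\delta,\tan\gamma)|,\qquad B_0=|(\delta_0,\tan\gamma_0)|,\\
M(k)&=1+\frac{k^2}{2}+k\sqrt{1+\frac{k^2}{4}},\qquad k\ge0 .
\end{align}

A path that steadily approaches the origin is determined by its polar angle as a function of $s=\ln(\rho_0/\rho)$. The heading and the elapsed time can be recovered from this one function, in the spirit of differential flatness \cite{flat} and of \cite{chen}. Primes will denote derivatives in $s$.

The function $M$ enters through the following bound on a shear of the plane. Its proof, a single use of the triangle inequality, is given in the Appendix.

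\begin{lemma}\label{shear}
For all $x,y\in\mathbb R$ and $k\ge0$,
\begin{equation}
|(x,y\pm kx)|\le\sqrt{M(k)}\;|(x,y)| .
\end{equation}
\end{lemma}

\section{Deadbeat Parking by Direct Construction}

The steering law of \cite{kkt} is
\begin{align}\label{law}
\omega=\frac v\rho\Bigl\{\sin\gamma+\cos^2\gamma\,\bigl[&(1+c_1c_2)\,\delta\cos\gamma\nonumber\\
&+(c_1+c_2)\sin\gamma\bigr]\Bigr\}.
\end{align}
Throughout, we abbreviate
\begin{equation*}
c=\min\{c_1,c_2\},\quad a=\sqrt2\,\bigl(1+\max\{c_1c_2,c_1+c_2\}\bigr).
\end{equation*}

\begin{theorem}[{\cite[Thm.~1]{kkt}}]\label{main}
Let $v>0$ be constant and $c>1$. Given $\rho_0>0$, $\delta_0\in\mathbb R$, and $|\gamma_0|<\pi/2$, let $[0,T)$ be the maximal interval of existence of the solution of \eqref{model}, \eqref{law}. Then
\begin{equation}\label{t1}
T\le t_1:=\frac{\rho_0}{v}\sqrt{1+M^2(c_1)B_0^2},
\end{equation}
$\rho(t)\to0$ as $t\to T$, and, for all $t\in[0,T)$,
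\begin{align}
\rho(t)&\le\rho_0(1-t/t_1),\label{brho}\\
B^2(t)&\le M^2(c_1)(1-t/t_1)^{2c}B_0^2,\label{bB}\\
|\omega(t)|&\le\frac{v}{\rho_0}\,aM(c_1)(1-t/t_1)^{c-1}B_0.\label{bomega}
\end{align}
Consequently, for any $\Omega>0$, we have $|\omega|\le\Omega$ on $[0,T)$ whenever $v\,aM(c_1)B_0\le\Omega\rho_0$.
\end{theorem}

\begin{proof}
\emph{The trajectory.} Let $\delta(s)$, $s\ge0$, solve the linear equation
\begin{equation}\label{linear}
\delta''+(c_1+c_2)\delta'+(1+c_1c_2)\delta=0
\end{equation}
with $\delta(0)=\delta_0$ and $\delta'(0)=\tan\gamma_0$. Define
\begin{equation}\label{build}
\rho=\rho_0e^{-s},\quad \gamma=\arctan\delta',\quad
t=\int_0^s\frac{\rho\,d\sigma}{v\cos\gamma}.
\end{equation}
The integrand is positive, so $t$ can serve as the parameter, and $d/dt=(v\cos\gamma/\rho)\,d/ds$. This gives
\begin{equation*}
\dot\rho=-v\cos\gamma,\quad
\dot\delta=\frac v\rho\sin\gamma,\quad
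\dot\gamma=\frac v\rho\,\delta''\cos^3\gamma .
\end{equation*}
These are the closed-loop equations, because the square bracket in \eqref{law} equals $-\delta''\cos\gamma$ by \eqref{linear}. The closed loop is smooth on $\{\rho>0\}$, and $\rho\to0$ as $s\to\infty$. Hence \eqref{build} is its unique maximal solution, and $T=t(\infty)$.

\emph{The estimate.} The characteristic polynomial of \eqref{linear} is $(\lambda+c_1)(\lambda+c_2)+1$, so $u=e^{cs}\delta$ is a damped oscillator:
\begin{equation}\label{osc}
u''+|c_1-c_2|\,u'+u=0 .
\end{equation}
Its energy $u^2+u'^2$ has derivative $-2|c_1-c_2|u'^2\le0$. Combining this with two uses of Lemma~\ref{shear}, we get
\begin{align}\label{key}
e^{cs}B&=|(u,u'-cu)|\le\sqrt{M(c)}\;|(u,u')|\nonumber\\
&\le\sqrt{M(c)}\;|(\delta_0,\tan\gamma_0+c\delta_0)|\le M(c)B_0 .
\end{align}

\emph{The bounds.} Since $M(c)\le M(c_1)$, \eqref{key} gives $1/\cos\gamma\le\sqrt{1+B^2}\le vt_1/\rho_0$. The integral in \eqref{build} therefore satisfies
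\begin{equation}\label{clock}
t\le t_1(1-e^{-s}),\quad\text{that is,}\quad e^{-s}\le1-t/t_1 .
\end{equation}
This proves \eqref{t1} and \eqref{brho}, and with \eqref{key} it proves \eqref{bB}. Finally, \eqref{law} gives
\begin{equation}\label{input}
\frac\rho v|\omega|\le(1+c_1c_2)|\delta|+(1+c_1+c_2)|\tan\gamma|\le aB .
\end{equation}
Thus $|\omega|\le(v/\rho_0)\,aM(c_1)B_0\,e^{-(c-1)s}$. As $c>1$, \eqref{clock} yields \eqref{bomega}, and hence the last assertion.
\end{proof}

By \eqref{t1}, the interval $[0,T)$ is the interval $[0,\min\{t_1,T\})$ on which the bounds are stated in \cite{kkt}. The estimates in terms of $s$ show that $\delta$, $\gamma$, and $\omega$ tend to zero at the arrival time $T$, even when $T<t_1$. One may also replace $M(c_1)$ by $M(c)$ everywhere, as the symmetry of \eqref{law} in the gains would predict.

\section{Extensions Using the Same Trajectory}

The path in \eqref{build} does not depend on the speed, and for equal gains it loses no oscillator energy. We draw one consequence from each fact. Neither is needed for Theorem~\ref{main}.

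\subsection{Parking with decreasing speed}

A vehicle that can brake should arrive at rest. The next result is stated without proof in \cite[Thm.~4]{kkt}, where the steering bound carries an additional factor $M(c_1)$.

\begin{theorem}\label{slow}
Let $n\in\mathbb N$, $c_0>0$, and $c>1/(n+1)$. Apply \eqref{law} to \eqref{model} with $v=c_0\rho^{n/(n+1)}$. For $\rho_0>0$, $\delta_0\in\mathbb R$, and $|\gamma_0|<\pi/2$, the maximal interval of existence $[0,T)$ satisfies
\begin{equation*}
T\le t_1:=(n+1)\frac{\rho_0^{1/(n+1)}}{c_0}\sqrt{1+M^2(c_1)B_0^2},
\end{equation*}
$\rho(t)\to0$ as $t\to T$, and, for all $t\in[0,T)$,
\begin{align*}
\rho(t)&\le\rho_0(1-t/t_1)^{n+1},\\
v(t)&\le c_0\rho_0^{n/(n+1)}(1-t/t_1)^n,\\
B(t)&\le M(c_1)B_0(1-t/t_1)^{(n+1)c},\\
|\omega(t)|&\le\frac{c_0\,aM(c_1)B_0}{\rho_0^{1/(n+1)}}(1-t/t_1)^{(n+1)c-1}.
\end{align*}
\end{theorem}

\begin{proof}
The construction \eqref{build} and the estimates \eqref{key} and \eqref{input} require only that $c>0$ and that $v$ be a smooth positive function of $\rho>0$. Put $r=e^{-s/(n+1)}$, so that
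\begin{equation*}
\rho=\rho_0r^{n+1},\qquad \rho/v=\rho_0^{1/(n+1)}r/c_0,
\end{equation*}
and $B\le M(c_1)B_0r^{(n+1)c}$. The integrand in \eqref{build} is at most $t_1e^{-\sigma/(n+1)}/(n+1)$, whence $t\le t_1(1-r)$. Thus $T\le t_1$ and $r\le1-t/t_1$. Substitution gives the first three bounds. The fourth follows from $|\omega|\le aBv/\rho$ and $(n+1)c>1$.
\end{proof}

\subsection{Attaining the overshoot bound}

The factor $M(c)$ grows like $c^2$, so it matters whether it reflects the motion or only the method of proof. For equal gains it reflects the motion.

\begin{proposition}\label{sharp}
In Theorem~\ref{main}, let $c_1=c_2=c$. Then the factor $M^2(c_1)$ in \eqref{bB} cannot be replaced by a smaller constant independent of the initial condition.
\end{proposition}

\begin{proof}
The number $m=\sqrt{M(c)}=c/2+\sqrt{1+c^2/4}$ satisfies $m^2=1+cm$. Take $(\delta_0,\tan\gamma_0)=\varepsilon(m,1)$ with $\varepsilon>0$. Then \eqref{osc} gives $u=\varepsilon m(\cos s+m\sin s)$. At $s=\pi/2$ we find $(u,u'-cu)=\varepsilon m^2(1,-m)$, so
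\begin{equation*}
B=M(c)\,e^{-c\pi/2}B_0 .
\end{equation*}
As $\varepsilon\to0$, $\gamma$ tends to zero uniformly and $t_1\to\rho_0/v$. By \eqref{build}, $1-t(\pi/2)/t_1\to e^{-\pi/2}$. The ratio of the two sides of \eqref{bB} at time $t(\pi/2)$ therefore tends to one.
\end{proof}

\section{Interpretation and Comparison with the Backstepping Proof}

The two proofs share the input estimate \eqref{input} and an underlying quadratic form. For $c_1\le c_2$, the oscillator's energy is $(\rho_0/\rho)^{2c}V$, where $V=\delta^2+(\tan\gamma+c_1\delta)^2$ is the Lyapunov function of \cite{kkt}. Scaling a state by a weight that blows up at the terminal time is familiar from prescribed-time control \cite{song}. The savings occur in three places.

First, the proof in \cite{kkt} begins with an unknown solution and takes $\rho$ as the independent variable. This needs $\cos\gamma>0$, which is deduced afterwards from the resulting estimate. A continuation argument, left implicit there, justifies that order and shows that the solution lasts until $\rho=0$. In \eqref{build} these questions do not arise: a linear equation has global solutions, an arctangent lies in $(-\pi/2,\pi/2)$, and $\rho_0e^{-s}$ tends to zero.

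Second, there is no differential inequality to solve. The Lyapunov calculation along the nonlinear dynamics and the first comparison lemma of \cite{kkt} give way to the oscillator \eqref{osc}, which is read off from a characteristic polynomial. The second lemma is unnecessary because time is an explicit integral.

Third, the constant $M$ comes from adding the lengths of two vectors, with no matrix or eigenvalues. Proposition~\ref{sharp} shows that a cruder estimate at this step could not give the theorem as stated.

\section{Conclusion}

For $|\gamma_0|<\pi/2$, the polar angle under the parking law \eqref{law} is a power of the distance times a damped harmonic oscillation in logarithmic distance. The smaller gain sets the power, and the difference of the gains sets the damping. Building the motion from this description proves Theorems~1 and~4 of \cite{kkt} in full. The laws in \cite{kkt} with gains of order $1/\rho^2$ do not reduce to \eqref{linear} and are not treated here.

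\begin{thebibliography}{99}

\bibitem{ahlfors}
L.~V. Ahlfors, \emph{Lectures on Quasiconformal Mappings}. Van Nostrand, 1966.

\bibitem{aicardi}
M.~Aicardi, G.~Casalino, A.~Bicchi, and A.~Balestrino, ``Closed loop steering of unicycle like vehicles via Lyapunov techniques,'' \emph{IEEE Robotics \& Automation Magazine}, vol.~2, no.~1, pp. 27--35, 1995.

\bibitem{brockett}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp. 181--191.

\bibitem{chen}
Y.~Chen \emph{et al.}, ``Impact time and angle constrained guidance via range-based line-of-sight shaping,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~32, no.~6, pp. 3606--3624, 2022.

\bibitem{dubins}
L.~E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{American Journal of Mathematics}, vol.~79, no.~3, pp. 497--516, 1957.

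\bibitem{flat}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of non-linear systems: Introductory theory and examples,'' \emph{International Journal of Control}, vol.~61, no.~6, pp. 1327--1361, 1995.

\bibitem{kkt}
M.~Krsti\'c, K.~H. Kim, and V.~Todorovski, ``Half-global deadbeat parking for Dubins vehicle,'' arXiv:2509.25571, 2025.

\bibitem{fwd}
M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and A.~Astolfi, ``Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

\bibitem{lee}
C.-H. Lee, T.-H. Kim, M.-J. Tahk, and I.-H. Whang, ``Polynomial guidance laws considering terminal impact angle and acceleration constraints,'' \emph{IEEE Transactions on Aerospace and Electronic Systems}, vol.~49, no.~1, pp. 74--92, 2013.

\bibitem{song}
Y.~Song, Y.~Wang, J.~Holloway, and M.~Krsti\'c, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp. 243--251, 2017.

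\bibitem{bicycle}
V.~Todorovski, K.~H. Kim, A.~Astolfi, and M.~Krsti\'c, ``Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates,'' arXiv:2607.26442, 2026.

\bibitem{pursuit}
B.~Wang and M.~Krsti\'c, ``Nonholonomic directional pursuit and evasion: Global feedbacks,'' arXiv:2606.21742, 2026.

\end{thebibliography}

\appendix

We use the classical splitting of a planar linear map into conformal and anticonformal parts \cite[Ch.~I]{ahlfors}.

\begin{proof}[Proof of Lemma~\ref{shear}]
With $h=\pm k/2$,
\begin{equation*}
(x,\,y\pm kx)=(x-hy,\;y+hx)+h\,(y,x).
\end{equation*}
The two terms have lengths $\sqrt{1+h^2}\,|(x,y)|$ and $|h|\,|(x,y)|$, and $\bigl(\sqrt{1+h^2}+|h|\bigr)^2=M(k)$.
\end{proof}

\end{document}
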